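# Exact Discovery of Permutation Subgroups behind a Linear Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Karjol, Kashyap and Prathosh discover permutation symmetries by writing a target function as $\psi=\phi\circ M$, where $M$ is linear and $\phi$ is invariant under a symmetric, cyclic or dihedral group. We ask when the layer $M$ can be computed from the target. For polynomial targets and invertible $M$, the answer depends on the group. For $S_k$, a randomized algorithm finds $M$, or reports that none exists, using polynomially many evaluations of $\psi$ and exact real operations. The polynomial $\phi$ is unknown and arbitrary, its degree may grow, and $M$ need not be orthogonal. As a consequence, linear equivalence to any symmetric polynomial can be tested in polynomial time. For cyclic and dihedral groups, the same problem is NP-hard already in degree four.

## 1 INTRODUCTION

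### 1.1 Background

An invariant network such as Deep Sets (Zaheer et al., 2017) is built for a group action fixed in advance. Karjol et al. (2023) relax this requirement by placing a trainable linear layer in front of the network. An invertible layer conjugates the group, so one architecture covers a whole conjugacy class of symmetries. They show that suitable layers exist for subgroups of type $S_k$, $\mathbb Z_k$ and $D_{2k}$.

### 1.2 Existence and Computation

These existence results do not say how to find the layer. In the experiments of Karjol et al., training recovers the expected matrix for $S_k$, but only partly does so for cyclic polynomial regression. This suggests the following question.

> Given a polynomial $\psi$ and a group $G\le S_n$, can we efficiently find an invertible $M$ such that $\psi\circ M^{-1}$ is $G$-invariant?

The search space has $n^2$ dimensions, and the unknown $\phi$ can have exponentially many coefficients.

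### 1.3 Contributions

Let $\psi$ have $n$ variables and degree at most $d$, and suppose it is available only through evaluations.

- We compute all reflections preserving $\psi$, including continuous families of them, in time polynomial in $n$ and $d$ (Theorem 4.6).
- We answer the question for $G=S_k$ in polynomial time, for every $k\le n$ and every $\psi$ (Theorem 4.8).
- We deduce a polynomial-time equivalence test for every symmetric polynomial (Corollary 4.9).
- We prove that the question is NP-hard for $G=\mathbb Z_n$ and for $G=D_{2n}$ (Theorem 4.10).

## 2 PRIOR WORK

### 2.1 Automatic Symmetry Discovery

Karjol et al. (2024) select the linear layer by a bandit search over a finite set of matrices. Ensign et al. (2020) prove hardness results for identifying permutation invariances of networks. Soleymani et al. (2026) give polynomial-time algorithms for learning with exact invariances and also study discovery of the invariance group. Hagemeyer (2022) finds orthogonal symmetries of a distribution from the principal axes of its covariance. In our setting the coordinates are unknown, no invariant inner product is supplied, and there is no spectral assumption.

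### 2.2 Polynomial Equivalence Testing

The closest work is that of Kayal (2011). He decides whether $\psi=\phi\circ M$ when $\phi$ is a power sum or an elementary symmetric polynomial, using second derivatives and the factorization of the Hessian determinant. Koiran and Saha (2021) give another black-box test for sums of powers.

A second approach uses the Lie algebra of the symmetry group. Examples include Kayal (2012) for the permanent and determinant, Dewan (2026) for the Hamiltonian cycle polynomial, and Biaggi et al. (2026) for parametrized varieties.

These methods need special structure, whereas a symmetric polynomial can have a zero Lie algebra and a Hessian determinant without linear factors. To our knowledge, no earlier test covers all symmetric polynomials.

## 3 PRELIMINARIES

1. **Groups.** $S_k$ permutes the first $k$ coordinates of $\mathbb R^n$, and $\pi_i$ swaps coordinates $i$ and $i+1$. The groups $\mathbb Z_n$ and $D_{2n}$ permute the coordinates as the vertices of an $n$-gon. We write
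$$\operatorname{Aut}\psi=\{g\in GL_n(\mathbb R):\psi\circ g=\psi\}.$$
This is a real algebraic group, so it has finitely many connected components.

2. **Reflections.** For $\ell^Tv\ne0$, put $s_{v,\ell}=I-2v\ell^T/(\ell^Tv)$. This reflection has *root* $v$, *normal* $\ell$ and *mirror* $\Pi=\ell^\perp$.

3. **Reduced polynomials.** Put $R_\psi=\{w:\partial_w\psi\equiv0\}$. We call $\psi$ *reduced* if $R_\psi=0$. Every $\psi$ induces a reduced polynomial $\bar\psi$ on $\mathbb R^n/R_\psi$.

4. **Hessians and minors.** $H(x)$ is the Hessian of $\psi$. For a pair $\omega=(P,Q)$ of $n\times n$ matrices, $\det_{\omega,r}X$ is the leading $r\times r$ minor of $PXQ$. It vanishes if $\operatorname{rank}X<r$, and otherwise it is a nonzero polynomial in $\omega$.

5. **Model of computation.** An algorithm may evaluate $\psi$, perform exact real arithmetic and comparisons, find the real roots of a univariate polynomial from its coefficient list, and draw standard Gaussians. "Random" objects have independent Gaussian entries. Our algorithms are correct with probability one.

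6. **Routine operations.** Derivatives, and restrictions to polynomial families with a bounded number of parameters, are computed by interpolation. Linear relations among $m$ polynomials are found by evaluating at $m$ random points. In particular, $R_\psi$ is computable. Finally, let $\Theta(\tau,x)$ have polynomially bounded degree, with $\tau\in\mathbb R^3$. The polynomials $\Theta(\cdot,x)$ span a space of polynomial dimension. Hence the condition $\Theta(\tau,\cdot)\equiv0$ can be replaced by polynomially many equations in $\tau$, obtained from random points $x$.

## 4 PROPOSED WORK

### 4.1 Problem statement

We are given $n$, $d$, a group $G$, and evaluation access to a real polynomial $\psi$ of degree at most $d$. We must find an invertible $M$ such that $\psi=\phi\circ M$ for a $G$-invariant polynomial $\phi$, or report that none exists.

Some restriction such as polynomiality is needed. The partial-sum map sends $[0,1]^n$ into the region $y_1\le\dots\le y_n$, and every continuous function on that region extends to a symmetric one.

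We use the following published results.

**Theorem 4.1 (Known tools).**

(a) *(Basu et al., 2006, Chapter 13.) For a subset of $\mathbb R^3$ defined by polynomial equations and inequations, one can find a point in every connected component in time polynomial in their number and degrees.*

(b) *(Grigoriev and Pasechnik, 2005.) The same can be done for the common zeros of two polynomials of degree at most two in $N$ variables, in time polynomial in $N$.*

(c) *(Hochschild, 1965, Theorem XV.3.1.) A Lie group with finitely many components has a compact subgroup $K$ into which every compact subgroup can be conjugated. It also has a subset $X$, stable under conjugation by $K$, such that every element is uniquely $xh$ with $x\in X$ and $h\in K$.*

(d) *(Weil, 1964.) In a connected continuous family of homomorphisms from a finite group to a Lie group, all members are conjugate.*

(e) *(Eaton and Perlman, 1977.) An infinite irreducible subgroup of $O(m)$ generated by reflections is dense in $O(m)$.*

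### 4.2 Reflections of a polynomial

In Sections 4.2 and 4.3, $\psi$ is reduced. Let $s=s_{v,\ell}\in\operatorname{Aut}\psi$, with $\ell^Tv=1$. The polynomial $\partial_v\psi$ changes sign under $s$. Hence there is a nonzero $s$-invariant polynomial $\lambda$ with
$$\partial_v\psi=\lambda(x)\,\ell^Tx,\qquad\text{and so}\qquad H(x)v=\lambda(x)\ell\quad(x\in\Pi).\tag{1}$$
Define a linear space and the *family* of $s$ by
$$E(s)=\{(e,\beta):\partial_e\psi=\lambda(x)\,\beta^Tx\},\qquad \mathcal F(s)=\{s_{e,\beta}:(e,\beta)\in E(s),\ \beta^Te\neq0\}.$$
A basis of $E(s)$ is computable from $s$.

**Lemma 4.2.** *The families partition the set of reflections in $\operatorname{Aut}\psi$ into finitely many relatively open sets.*

*Proof.* The space $E(s)$ is stable under $(e,\beta)\mapsto(se,s^T\beta)$, and the $(-1)$-eigenspace in it is spanned by $(v,\ell)$. So each of its elements is $a(v,\ell)+(w,\alpha)$, where $(w,\alpha)\in E(s)$ and $\ell^Tw=\alpha^Tv=0$.

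The matrices satisfying $sAs=-A$ are exactly $A=w\ell^T-v\alpha^T$ with $\ell^Tw=\alpha^Tv=0$. For these,
$$\nabla\psi(x)^TAx=(\ell^Tx)(\partial_w\psi-\lambda\,\alpha^Tx).$$
Thus $A$ lies in the Lie algebra of $\operatorname{Aut}\psi$ exactly when $(w,\alpha)\in E(s)$. With $c=\alpha^Tw$, we have $Av=w$, $Aw=-cv$, $-A^T\ell=\alpha$ and $-A^T\alpha=-c\ell$. Therefore
$$e^{tA}se^{-tA}=s_{a(t)v+b(t)w,\ a(t)\ell+b(t)\alpha},\tag{2}$$
where $a(0)=1$, $b(0)=0$ and $b'(0)=1$.

If $(w,\alpha)\in E(s)$, then (2) shows that $s_{av+w,\,a\ell+\alpha}$ preserves $\psi$ for infinitely many $a$. Invariance is a rational identity in $a$, so it holds whenever this reflection is defined. Hence $\mathcal F(s)\subseteq\operatorname{Aut}\psi$. Its members are exactly the reflections whose polynomial $\lambda$ is proportional to that of $s$, so the families form a partition.

If a reflection $s'\in\operatorname{Aut}\psi$ is close to $s$, then $s's=e^{2A}$ for a small $A$ in the Lie algebra. Conjugation by $s$ inverts $s's$, so $sAs=-A$. Then $s'=e^Ase^{-A}\in\mathcal F(s)$ by (2). The families are therefore open. They are finite in number because the reflections form a real algebraic set, which has finitely many components. ∎

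**Lemma 4.3 (Folding).** *Let $U\subseteq\mathbb R^n$ be open and connected, and let $\Psi:U\to\mathbb R^n$ be analytic. Suppose $\partial_v\Psi=0$ and $v^T\Psi=0$ on $U\cap\Pi$. If the maximum rank of $D\Psi$ is attained on $\Pi$, then $v^T\Psi\equiv0$.*

*Proof.* Near a point of $\Pi$ of maximum rank, $\Psi$ is a submersion onto a manifold $Z$. Since $\partial_v\Psi=0$ there, its restriction to $\Pi$ is also a submersion. So an open part of $Z$ lies in $v^\perp$, and $v^T\Psi$ vanishes on an open set. ∎

Call $s$ *regular* if the maximum rank of $H$ is attained on $\Pi$.

**Lemma 4.4.** *If $s$ is regular, then $\lambda\not\equiv0$ on $\Pi$, and the gradients $\nabla\psi(x)$, $x\in\Pi$, span $v^\perp$.*

*Proof.* If $\lambda\equiv0$ on $\Pi$, then (1) and Lemma 4.3 with $\Psi=\nabla\psi$ give $\partial_v\psi\equiv0$. This contradicts reducedness.

Choose $x_0\in\Pi$ of maximum rank with $\lambda(x_0)\ne0$. Near $x_0$, the map $\nabla\psi$ is a submersion onto a manifold $Z$. We recall a classical argument (see Hartman and Nirenberg, 1959). The tangent space of a fibre is $\ker H(x)=(T_{\nabla\psi(x)}Z)^\perp$. This is constant along the fibre, so the fibres are locally affine subspaces.

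On a nearby fibre through $x\notin\Pi$, the product $\lambda(x)\ell^Tx$ is a nonzero constant. Both polynomial factors are then constant on it. Thus $\ell\perp\ker H(x)$, that is, $\ell$ is tangent to $Z$. By continuity, the constant vector field $\ell$ is tangent to $Z$ everywhere near $\nabla\psi(x_0)$.

It follows that $(x,t)\mapsto\nabla\psi(x)+t\ell$ maps a neighbourhood of $(x_0,0)$ in $\Pi\times\mathbb R$ into $Z$. By (1), it is a submersion. As $\psi$ is reduced, every open part of $Z$ spans $\mathbb R^n$. So $\ell$ and $\nabla\psi(\Pi)\subseteq v^\perp$ together span $\mathbb R^n$. ∎

The next lemma uses successive linear systems, as in the shift equivalence test of Dvir et al. (2014).

**Lemma 4.5.** *Given a hyperplane, one can find in polynomial time a reflection in $\operatorname{Aut}\psi$ with that mirror, if one exists.*

*Proof.* Use coordinates $(y,z)$ in which the hyperplane is $z=0$, and write
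$$\psi(y+zw,z)=\sum_i z^i\psi_{w,i}(y).$$
The root $(w,1)$ works exactly when $\psi_{w,i}=0$ for all odd $i$.

For odd $j\ge-1$, let $W_j$ consist of the $w$ satisfying these conditions for $i\le j$. We claim that $W_j$ is empty or equals $w_0+L$, where $w_0\in W_j$ and
$$L=\{u:\partial_u\psi_{w_0,i}=0\text{ for all }i\le j\}.$$
This is clear for $j=-1$. Replacing $w_0$ by $w_0+u$, with $u\in L$, leaves the coefficients of order at most $j+1$ unchanged. The next coefficient becomes $\psi_{w_0,j+2}+\partial_u\psi_{w_0,j+1}$. So $W_{j+2}$ has the claimed form and is found by solving a linear system. We stop when $j\ge d$. ∎

### 4.3 Finding all reflections

The idea is to guess three real numbers: the points where two random lines cross the mirror, and one generalized eigenvalue of the Hessians at those points. We show that these numbers determine a member of the family by an explicit formula.

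**Theorem 4.6 (All reflections).** *For reduced $\psi$, one can compute in polynomial time a list of reflections in $\operatorname{Aut}\psi$ that meets every family.*

*Proof.* There are finitely many families. So it suffices to fix $s=s_{v,\ell}$ and show that the output almost surely meets $\mathcal F(s)$. Assertions about random objects below hold almost surely.

Draw random vectors $a,b,a',b'$ and random matrix pairs $\omega_1,\omega_2,\omega_3$. The corresponding lines meet $\Pi$ at
$$x_0=a+u_0b,\qquad y=a'+t_0b'.$$
These points are independent and have densities on $\Pi$. If an analytic function has the form $F=(\ell^Tx)^mF_1$, with $m\ge1$ and $F_1(x_0)\ne0$, then
$$\nabla\partial_b^{\,m-1}F(x_0)=m!\,(\ell^Tb)^{m-1}F_1(x_0)\,\ell\tag{3}$$
is a nonzero multiple of $\ell$.

**Step 1: Irregular reflections.** Let $r$ be the rank of $H$ at a random point, and put $F=\det_{\omega_1,r}H$. If $s$ is irregular, this nonzero polynomial vanishes on $\Pi$. For each real root of $F(a+ub)$, with multiplicity $m$, compute the left side of (3). Apply Lemma 4.5 to the hyperplane with this normal. The root $u_0$ gives $\Pi$. The reflection found is $s$, because reducedness forces $L=0$ at the end of the proof of Lemma 4.5.

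From now on, $s$ is regular. Steps 2 and 3 treat $x_0$ and $y$ as known, and Steps 4 and 5 remove this assumption.

**Step 2: Extending an eigenvalue off the mirror.** Put $B=H(y)$ and $\kappa=\lambda(y)$. Then $Bv=\kappa\ell$, and $\kappa\ne0$ by Lemma 4.4. Let $\rho$ be the maximum rank of $H(x)-\mu B$ over $(x,\mu)\in\Pi\times\mathbb R$.

For $x\in\Pi$, this bilinear form is block diagonal on $\mathbb Rv\oplus\Pi$, with first block $\lambda(x)-\mu\kappa$. The second block has maximum rank $\rho-1$. So the rank is less than $\rho$ when $\mu=\lambda(x)/\kappa$. Define
$$p_\omega(x,\mu)=\det\nolimits_{\omega,\rho}\bigl(H(x)-\mu B\bigr).$$
Restricted to $x\in\Pi$, this is a nonzero polynomial in $(\omega,x,\mu)$. Let $j\ge1$ be the multiplicity of its factor $\mu-\lambda(x)/\kappa$, and put $\chi_\omega=\partial_\mu^{\,j-1}p_\omega$.

For $x\in\Pi$, the number $\lambda(x)/\kappa$ is a root of $\chi_\omega(x,\cdot)$. It is simple outside a proper algebraic set of pairs $(\omega,x)$. Near each remaining pair, the implicit function theorem gives an analytic function $\mu_\omega$, defined on an open subset of $\mathbb R^n$, with
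$$\chi_\omega(x,\mu_\omega(x))=0,\qquad \mu_\omega=\lambda/\kappa\ \text{ on }\Pi.\tag{4}$$
Write $\mu_0=\lambda(x_0)/\kappa$.

**Step 3: Three cases.**

*Case A: the germs of $\mu_{\omega_1}$ and $\mu_{\omega_2}$ at $x_0$ differ.* Then $F=\mu_{\omega_1}-\mu_{\omega_2}$ is nonzero and vanishes on $\Pi$.

Suppose instead that the germs agree. Each Taylor coefficient of $\mu_\omega$ at $x_0$ is a rational function of $\omega$, and a nonconstant one would separate $\omega_1$ from $\omega_2$. So the germ is independent of $\omega$, and we call it $\mu$. Since $H(sx)=s^TH(x)s$ and $B=s^TBs$, we have
$$p_{(P,Q)}(sx,\cdot)=p_{(Ps^T,\,sQ)}(x,\cdot).$$
Hence $\mu\circ s=\mu$, and $\partial_v\mu=0$ on $\Pi$. Consider
$$\Psi(x)=\nabla\psi(x)-\mu(x)Bx,$$
an analogue of the focal map of a hypersurface (Cecil and Ryan, 2015). By (1) and (4),
$$v^T\Psi=(\lambda-\kappa\mu)\,\ell^Tx,\qquad \partial_v\Psi=0\ \text{ on }\Pi.\tag{5}$$
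With $\chi=\chi_{\omega_1}$, implicit differentiation gives $(\partial_\mu\chi)D\Psi=J$, where
$$J=(\partial_\mu\chi)(H-\mu B)+Bx\,(\nabla_x\chi)^T.$$
The entries of $J$ are polynomials in $(x,\mu)$. Let $\sigma$ be the maximum rank of $D\Psi$ on a small ball around $x_0$.

*Case B: the rank $\sigma$ is not attained on $\Pi$.* Then $F=\det_{\omega_3,\sigma}J(x,\mu_{\omega_1}(x))$ is nonzero and vanishes on $\Pi$.

In Cases A and B, the function $F$ belongs to a finite list of analytic functions, defined near almost every point of $\Pi$ and chosen without reference to $x_0$. So $F_1(x_0)\ne0$, and (3) returns a normal of $s$.

The order $m$ is polynomially bounded. Indeed, $F=\widetilde F(x,\mu_{\omega_1}(x),\mu_{\omega_2}(x))$ for a polynomial $\widetilde F$ of polynomially bounded degree. After substituting $x=a+ub$, the point $(u_0,\mu_0,\mu_0)$ is an isolated solution, of multiplicity $m$, of
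$$\chi_{\omega_1}(x,\mu_1)=\chi_{\omega_2}(x,\mu_2)=\widetilde F(x,\mu_1,\mu_2)=0.$$
Bézout's inequality bounds $m$ by the product of the three degrees.

*Case C: the rank $\sigma$ is attained on $\Pi$.* Lemma 4.3 and (5) give $\mu=\lambda/\kappa$. So $\mu$ equals its Taylor polynomial of order $d$ at $x_0$, and we use that polynomial to define $\Psi$ everywhere.

The space $N=\{e:e^T\Psi\equiv0\}$ contains $v$, and $(e,Be/\kappa)\in E(s)$ for all $e\in N$. Since $v^TBv=\kappa\ne0$, the vector $Be$ is a normal of a member of $\mathcal F(s)$ for almost every $e\in N$.

To obtain such an $e$ by a formula, let $C$ have rows $\Psi(z_i)^T$ at $n$ random points, so that $N=\ker C$. Let $P$ and $Q$ be the first $\operatorname{rank}C$ rows and columns, respectively, of the two matrices in $\omega_3$. For random $z$, take
$$e=\det(PCQ)\,z-Q\operatorname{adj}(PCQ)\,PCz.\tag{6}$$
The map $z\mapsto e$ is a nonzero multiple of a projection onto $N$. Case C returns $Be$.

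**Step 4: Three unknown parameters.** The algorithm tries every case and every value of the integers $\rho,j,\sigma,m,\operatorname{rank}C$ within their polynomial bounds. For each choice, it regards the returned vector as a function of $\tau=(t_0,u_0,\mu_0)\in\mathbb R^3$.

For arbitrary $\tau$, define $\mu_\omega$ as the power series solution of
$$\chi_\omega(x,\mu_\omega(x))=\chi_\omega(x_0,\mu_0),\qquad \mu_\omega(x_0)=\mu_0.$$
At the true $\tau$, this agrees with (4). Put $\delta_\omega=\partial_\mu\chi_\omega(x_0,\mu_0)$, and discard choices for which $\delta_{\omega_1}\delta_{\omega_2}\equiv0$.

By repeated implicit differentiation, a derivative of $\mu_\omega$ of order $i\ge1$ at $x_0$ is a polynomial in $\tau$ of degree $O(ind)$ divided by $\delta_\omega^{2i-1}$. Multiplying the returned vector by a suitable power of $\delta_{\omega_1}\delta_{\omega_2}$ therefore gives a polynomial map
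$$\gamma:\mathbb R^3\to\mathbb R^n$$
of polynomially bounded degree. Evaluating $\gamma$ requires only truncated power series along lines and planes through $x_0$, so its coefficients are computable by interpolation. For the correct choice and the true $\tau$, the vector $\gamma(\tau)$ is a normal of some $s'\in\mathcal F(s)$.

**Step 5: Solving for the parameters.** Draw new random points $w_1,\dots,w_{n-1}$. Let $\nu(\beta)$ be the generalized cross product of the vectors
$$\nabla\psi\bigl((\beta^T\beta)w_i-(\beta^Tw_i)\beta\bigr),\qquad 1\le i<n.$$
If $\beta$ is a normal of a reflection in $\operatorname{Aut}\psi$, these gradients are orthogonal to its root. So $\nu(\beta)$ is a multiple of that root.

At the true $\tau$, the vector $\nu(\gamma(\tau))$ is nonzero. In Cases A and B, this follows from Lemma 4.4. In Case C, it is a polynomial in $e\in N$ and the $w_i$, which is not identically zero by the same lemma applied at $e=v$.

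For each $\gamma$, form the set
$$T=\{\tau:\ \gamma^T\nu(\gamma)\ne0,\ \ s_{\nu(\gamma),\gamma}\in\operatorname{Aut}\psi\},\qquad \gamma=\gamma(\tau).$$
After clearing denominators, item 6 of Section 3 gives explicit equations for the invariance condition. By Theorem 4.1(a), we find a point in every component of $T$ and output the corresponding reflections. The reflection depends continuously on $\tau\in T$, so its family is constant on each component by Lemma 4.2. For the correct $\gamma$, the true $\tau$ lies in $T$ and gives $s'$. Hence the output meets $\mathcal F(s)$. ∎

### 4.4 Subgroups of type $S_k$

A *chain* of length $j$ is a sequence of reflections $s_i=s_{e_i,\beta_i}\in\operatorname{Aut}\psi$, $1\le i\le j$, with
$$\beta_i^Te_{i'}=0\quad(|i-i'|>1),\qquad 4(\beta_i^Te_{i+1})(\beta_{i+1}^Te_i)=(\beta_i^Te_i)(\beta_{i+1}^Te_{i+1}).\tag{7}$$
After rescaling, $(\beta_i^Te_{i'})$ is the Cartan matrix of type $A_j$, which is nonsingular. So the chain generates $S_{j+1}$. It acts by the standard irreducible representation on the span of the roots, and trivially on the complement $\bigcap_i\beta_i^\perp$. For $k\le n$, the chains of length $k-1$ are therefore exactly the sequences $(M^{-1}\pi_iM)_{i<k}$ for which $\psi\circ M^{-1}$ is $S_k$-invariant.

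**Lemma 4.7.** *For reduced $\psi$ and $L\le n$, one can compute in polynomial time a list of chains of length $L$ that meets every $\operatorname{Aut}\psi$-conjugacy class of such chains.*

*Proof.* We first extend a given chain by one reflection. For each space $E(s)$ from Theorem 4.6 and each sign, seek $(e,\beta)\in E(s)$ with $\beta^Te=\pm1$. Together with (7), this imposes linear equations and at most two quadratic ones. Eliminate the linear equations and apply Theorem 4.1(b). By Theorem 4.1(d), solutions in one component give conjugate chains. We obtain polynomially many extensions, and every extension is conjugate to one of them.

To control branching, we prove the following.

*Claim. If a chain $c$ of length $j\ge7$ extends to a chain $\hat c$ of length $j+2$, then all one-step extensions of $c$ are conjugate.*

Take $K$ and $X$ from Theorem 4.1(c), conjugated so that $\hat c$ lies in $K$. Let $c'$ be a one-step extension of $c$, and choose $g=xh$ conjugating $c'$ into $K$. For $s$ in $c$, put $\tilde s=gsg^{-1}\in K$. Then
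$$x\cdot hsh^{-1}=(\tilde sx\tilde s^{-1})\cdot\tilde s,$$
so uniqueness gives $hsh^{-1}=\tilde s$. Thus $h^{-1}g$ centralizes $c$ and conjugates $c'$ into $K$. We may assume that $c'$ lies in $K$.

Choose a $K$-invariant inner product. The closed group generated by the reflections of $K$ is a product of irreducible factors acting on orthogonal subspaces. By Theorem 4.1(e), each factor is a finite Coxeter group or a full orthogonal group. Consecutive members of a chain do not commute, so $c'$ and $\hat c$ lie in one factor. Its rank is at least $j+2\ge9$. It is therefore $O(m)$ or of Coxeter type $A_m$, $B_m$ or $D_m$.

In $O(m)$, chains of equal length have normalized roots with the same Gram matrix, so they are conjugate.

In the other types, each root of a chain is supported on two coordinates. Consecutive supports share one coordinate, and other supports are equal or disjoint. Equal supports would give two vertices with the same neighbours in a path, which is impossible for a path with at least four vertices. So a chain of length $j+1$ consists of signed transpositions along a path of $j+2$ distinct coordinates.

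All such chains are conjugate in types $A_m$ and $B_m$. In type $D_m$, the chain $\hat c$ shows that $j+3\le m$, so an unused coordinate can absorb the parity of the sign changes. In every case, $c'$ is conjugate to the prefix of $\hat c$ of length $j+1$. This proves the claim.

Now start with the empty chain and extend repeatedly. Keep all computed extensions in the first seven steps and in the last step. In every other step, keep just one extension of each chain, if there is one. By induction and the claim, every prefix of a chain of length $L$ is conjugate to a retained chain. There are at most eight branching steps, so the lists have polynomial size. ∎

**Theorem 4.8 (Subgroups of type $S_k$).** *Let $\psi$ be any real polynomial of degree at most $d$ in $n$ variables, and let $2\le k\le n$. In time polynomial in $n$ and $d$, one can find an invertible $M$ such that $\psi\circ M^{-1}$ is $S_k$-invariant, or determine that none exists.*

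*Proof.* Suppose $\dim R_\psi\ge k-1$. Choose $M$ so that $MR_\psi$ contains the roots of $\pi_1,\dots,\pi_{k-1}$. Then $\psi\circ M^{-1}$ is constant along these roots and is $S_k$-invariant.

Suppose $\dim R_\psi<k-1$. The space $R_\psi$ is stable under $\operatorname{Aut}\psi$. The root span of a chain of length $k-1$ is irreducible, so it meets $R_\psi$ trivially. Hence the chain fixes $R_\psi$ pointwise and descends to a chain for $\bar\psi$. Conversely, a chain for $\bar\psi$ lifts to one for $\psi$, by choosing a complement to $R_\psi$ and acting as the identity on $R_\psi$.

Lemma 4.7 applied to $\bar\psi$ therefore decides existence, since no chain is longer than the number of variables. Given a lifted chain $(s_i)$, the linear equations $Ms_i=\pi_iM$ have an invertible solution. A random solution is then invertible, and we return it. ∎

**Corollary 4.9 (Equivalence testing).** *Given evaluation access to $\psi$ and to any symmetric polynomial $\phi$, both of degree at most $d$ in $n$ variables, one can decide in polynomial time whether $\psi=\phi\circ M$ for an invertible $M$, and find such an $M$.*

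*Proof.* It suffices to test equivalence of $\bar\psi$ and $\bar\phi$, which must have the same number of variables. If this number is at most one, there is at most one unknown scalar.

Otherwise the $S_n$-stable space $R_\phi$ is zero or the line of constant vectors. The transpositions then induce a chain $(\bar\pi_i)$ for $\bar\phi$, in dimension $n$ or $n-1$. Suppose $\bar\psi=\bar\phi\circ M$. After multiplying $M$ on the right by an element of $\operatorname{Aut}\bar\psi$, the chain $(M^{-1}\bar\pi_iM)$ appears in the list from Lemma 4.7. For each listed chain, the solutions of $Ms_i=\bar\pi_iM$ form a space of dimension at most two, by Schur's lemma.

In all cases, it remains to solve $\bar\psi=\bar\phi\circ M$ and $\det M\ne0$ in at most two unknowns. Theorem 4.1(a) does this. ∎

### 4.5 Cyclic and dihedral subgroups

**Theorem 4.10 (Cyclic and dihedral subgroups).** *Given an integer polynomial $\psi$ of degree four in $n$ variables, it is NP-hard to decide whether $\psi\circ M^{-1}$ is $\mathbb Z_n$-invariant for some invertible $M$. The same holds for $D_{2n}$.*

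*Proof.* Deciding whether the edges of a simple graph can be partitioned into triangles is NP-complete (Holyer, 1981). Take a graph on $\{1,\dots,N\}$ whose number of edges is a positive multiple of three.

*Construction.* Label vertex $i$ by $p_i=i+Li^2+L^2i^3$, where $L=3N^2+1$. A sum of three labels determines the first three power sums of the vertices involved, and hence their multiset. In particular, distinct edges give distinct elements of
$$\mathcal A=\{3|p_i-p_j|:ij\text{ is an edge}\}.$$
Choose a prime $n=2m+1$ between $3\max\mathcal A$ and $6\max\mathcal A$. It has size $O(N^7)$. Split $\mathcal A\subseteq\{1,\dots,m\}$ arbitrarily into a collection $\mathcal T$ of triples.

For each $j\in\{2,\dots,m\}\setminus\mathcal A$, choose $j'\in\{1,2\}$ such that $j-j'\ge1$ and $j-j'\notin\mathcal A$. This is possible because $\mathcal A$ consists of multiples of three. On $\mathbb R\oplus\mathbb C^m=\mathbb R^n$, define
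$$\psi=x_0+\sum_j|z_j|^2+\sum_{\substack{j\ge2\\ j\notin\mathcal A}}\operatorname{Re}(z_{j'}z_{j-j'}\bar z_j)+\sum_{\{i,j,l\}\in\mathcal T}\operatorname{Re}(z_iz_jz_l)+\sum_j j|z_j|^4.$$

*Symmetries of order $n$.* A linear symmetry preserves each homogeneous part. By degrees one and two, it is the identity on $\mathbb R$ and orthogonal on $\mathbb C^m$. It then preserves the Laplacian $16\sum_j j|z_j|^2$ of the quartic part, and hence each coordinate plane. So a symmetry $g$ of odd order $n$ has the form $z_j\mapsto e^{2\pi\mathrm i a_j/n}z_j$.

The cubic monomials in $z,\bar z$ are distinct. Such a map therefore preserves $\psi$ exactly when, modulo $n$,
$$a_j=a_{j'}+a_{j-j'}\quad(2\le j\le m,\ j\notin\mathcal A),\qquad a_i+a_j+a_l=0\quad(\{i,j,l\}\in\mathcal T).\tag{8}$$
Comparing eigenvalues, $g$ is conjugate to the cyclic shift exactly when $\pm a_1,\dots,\pm a_m$ are all the nonzero residues.

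*From a layer to triangles.* Suppose $M$ exists for $\mathbb Z_n$, and let $g$ be the corresponding conjugate of the shift. Replacing $g$ by a power, assume $a_1=1$. Then (8) gives $a_j=j$ for all $j\notin\mathcal A$. Up to sign, the remaining $a_j$ enumerate $\mathcal A$, so $\mathcal T$ induces a partition of the edges into triples.

In each triple, a signed sum of three elements of $\mathcal A$ is zero modulo $n$. It is zero as an integer, since $n>3\max\mathcal A$. Orient the three edges according to these signs. Their heads and tails have equal label sums, so they form equal multisets. Three distinct edges with this property form a triangle.

*From triangles to a layer.* Given a triangle partition, orient each triangle cyclically. Assign its three differences $3(p_i-p_j)$ to the $a$-values indexed by one member of $\mathcal T$. Put $a_j=j$ outside $\mathcal A$. The resulting $g$ satisfies (8) and is conjugate to the shift.

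Complex conjugation also preserves $\psi$. Together with $g$, it generates a representation of $D_{2n}$ containing the trivial representation and each two-dimensional irreducible representation once. For odd $n$, this is the permutation representation on the $n$-gon. So $M$ exists for $D_{2n}$.

Finally, $D_{2n}$-invariance implies $\mathbb Z_n$-invariance. For both groups, a layer therefore exists exactly when the graph has a triangle partition. ∎

## 5 DISCUSSION

### 5.1 Symmetric and Cyclic Groups

The larger group is the easier one to find. The group $S_k$ is generated by reflections, and a random line meets every mirror. An $n$-cycle fixes only a line, and arranging its eigenvalues can encode a partition problem.

Repeated eigenvalues occur even in the simplest targets. For the swap symmetry of $x_1^3+x_2^3$, the algorithm reaches Case C. For $x_1^4+x_2^4$, it reaches Case B, with $\det D\Psi=36(x_1^2-x_2^2)^2$.

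### 5.2 Alternating Groups

A polynomial invariant under the alternating group on $k$ coordinates is an $S_k$-invariant polynomial plus a multiple of their Vandermonde determinant. So Theorem 4.8 also covers alternating groups when $d<\binom k2$. We do not settle higher degrees.

### 5.3 Limitations

The algorithms use exact evaluations, exact arithmetic and root finding. We prove no bound on bit complexity or sensitivity to noise, the polynomial exponents are large, and we report no experiments. Theorem 4.10 is an ordinary NP-hardness result about worst-case inputs, so it does not by itself explain a particular training run. Rectangular layers, and cyclic groups of a fixed order at least three, are not covered.

## 6 CONCLUSION

We studied the computation of the linear layer in permutation subgroup discovery. For polynomial targets, a hidden $S_k$ can always be found in polynomial time in the exact real model, which gives an equivalence test for every symmetric polynomial. Finding a hidden $\mathbb Z_n$ or $D_{2n}$ is NP-hard in degree four. A noise-tolerant version of the algorithm remains open.
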